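# Errors-in-variables regression with a long-range dependent covariate and unknown nonclassical errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonparametric regression on a stationary long-range dependent covariate $X$ that is measured once, as $W=X+U$. The error distributions are unknown and there is no instrument. The measurement and regression errors may be serially dependent, correlated with each other and dependent on the covariate, provided that the noise driving them has weaker memory than the covariate. Under exponential moment conditions, we prove that reweighting the data by their remote past reproduces the effect of shifting the latent covariate by any given amount. The regression function $m$ is then identified if $U$ has conditional mean zero, a covariance of the errors is unchanged by shifts, and $m$ has polynomial growth and does not oscillate in one tail. We estimate $m$ consistently over compact classes under Lipschitz conditions. When the errors are unaffected by shifts and certain conditional densities are smooth, we also find the minimax rate for the marginal effect $\mathrm E\{m'(X)\mid W=w\}$. This rate is polynomial, even for normal measurement errors.

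*Key words:* errors-in-variables, nonclassical measurement error, identification, long-range dependence, exponential tilting, minimax rate

## 1. Introduction

Suppose that a response $Y_i$ depends on a covariate $X_i$ through an unknown function $m$, and that only $W_i=X_i+U_i$ is recorded. The standard estimator of $m$ is the deconvolution kernel estimator of Fan and Truong (1993). It requires $U_i$ to be independent of the other variables and to have a known distribution.

The theory for time series has largely kept these assumptions. Fan and Masry (1992) treat mixing processes, and Kulik (2008) treats density deconvolution under long-range dependence (LRD). Honda (2010) studies regression when the covariate and the regression error are long-range dependent linear processes and the $U_i$ are i.i.d. with a known characteristic function. These papers ask how much dependence the estimator can tolerate. A time series, however, is usually measured only once. Its measurement errors have an unknown distribution and are often serially dependent or related to the other variables.

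Existing results on unknown errors need either more data or independence.

- Schennach (2004) uses a repeated measurement. Hausman et al. (1991), Schennach (2007), Zinde-Walsh (2014) and De Nadai and Lewbel (2016) use an instrument that shifts the covariate.
- Hu and Schennach (2008) allow nonclassical errors, but need an instrument, conditional independence and injectivity conditions.
- Schennach and Hu (2013) need no side information, but assume that the covariate and the two errors are mutually independent.
- Wilhelm (2012) and Gassiat et al. (2022) exploit dependence in the signal. They require an error that is independent over time or across coordinates.

A different idea comes from cointegration. Robinson (1994) showed that a linear slope can be estimated from low frequencies when a stationary regressor has stronger memory than the errors. Avarucci and Marinucci (2007) extended this to polynomials of an observed Gaussian regressor, provided that every Hermite component has stronger memory than the error. The nonparametric results of Wang and Phillips (2009) and Wang et al. (2017) concern nonstationary regressors.

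In this paper we show that LRD of a stationary covariate can replace side information in the nonparametric problem. Our starting point is the term proportional to the sample mean of the covariate that Honda (2010, Proposition 3) isolates in kernel averages. There it is a source of error. Its coefficient, though, describes the response of the data to a shift of the latent covariate, and we use it as a source of information.

We first assume exponential moments and that the errors are driven by noise of weaker memory than the covariate. Theorem 1 shows that the law of the observed series determines the law that $(Y_0,W_0)$ would have if $X_0$ were shifted by any fixed amount, as long as shifts leave the mean of $U_0$ unchanged. Theorem 2 deduces that $m$ is identified under three moment restrictions and a tail condition on $m$. It assumes no independence, either among the covariate and the errors or over time. Theorem 3 gives a consistent estimator over compact classes. We obtain no rate for $m$ itself.

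We then consider the marginal effect $\mathrm E\{m'(X_0)\mid W_0=w\}$, an analogue of the local average response of Altonji and Matzkin (2005). For errors unaffected by shifts, and under second-order smoothness conditions, Theorems 4 and 5 show that its minimax rate is $n^{-\rho}$ with

$$\rho=\min\Big\{\frac15,\ \frac{\gamma}{2},\ \kappa,\ \frac{\kappa}{\gamma+3\kappa}\Big\}.$$

Here the autocovariances of the long-memory part of the covariate are of order $j^{-\gamma}$, and $\kappa$ is the gap in memory between that part and the noise. The estimator involves no deconvolution.

Section 2 defines the data generating process (DGP) and the estimators. Section 3 deals with the regression function and section 4 with the marginal effect. The propositions of those sections are proved in section 5, and section 6 contains technical lemmas.

We write $c$ and $C$ for positive constants that may change from line to line, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

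## 2. Estimators and data generating process

Let $\{\varepsilon_i\}$ be i.i.d. random elements of an arbitrary measurable space and put $\mathcal F_i=\sigma\{\varepsilon_i,\varepsilon_{i-1},\ldots\}$. Let $\xi_i=\xi(\varepsilon_i)$ be real. Let $T_i=(V_i,\zeta_i)$ be a fixed measurable function of $(\varepsilon_i,\varepsilon_{i-1},\ldots)$, with $V_i$ real and $\zeta_i$ a finite-dimensional vector. We observe

$$Y_i=m(X_i)+\eta_i,\qquad W_i=X_i+U_i,\qquad i=1,\ldots,n,\tag{1}$$

where

$$X_i=S_i+V_i,\quad S_i=\sum_{j=1}^\infty b_j\xi_{i-j},\quad \eta_i=\sigma(X_i,\zeta_i),\quad U_i=\tau(X_i,\zeta_i).\tag{2}$$

All functions, coefficients and distributions are unknown. Since $S_i$ and $T_i$ share their innovations, they may be dependent.

**Assumption X.** $\mathrm E\xi_0=0$, $\mathrm E\xi_0^2=1$, and $C_0^{-1}j^{-\alpha}\le b_j\le C_0j^{-\alpha}$, where $\alpha=(1+\gamma)/2$ and $0<\gamma<1$.

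For real $\theta$, define the shifted variables

$$\eta^\theta=\sigma(X_0+\theta,\zeta_0),\qquad U^\theta=\tau(X_0+\theta,\zeta_0),$$

$$Y^\theta=m(X_0+\theta)+\eta^\theta,\qquad W^\theta=X_0+\theta+U^\theta .$$

We call the errors *level-free* if $\sigma$ and $\tau$ do not depend on their first argument. Level-free errors can still depend on $X_0$ through $\zeta_0$.

Both estimators use the average of a remote window,

$$Z_i=\frac1L\sum_{l=L}^{2L-1}W_{i-l}.$$

A bar denotes the sample mean over $2L\le i\le n$, and $\hat C(A,Z)=\overline{AZ}-\bar A\bar Z$.

We first define the estimator of $m$. Put $\hat{\mathrm E}_\lambda(A)=\overline{Ae^{\lambda Z}}\big/\overline{e^{\lambda Z}}$. Let $\hat\lambda(\theta)$ be a root of smallest modulus of $\hat{\mathrm E}_\lambda(W)=\bar W+\theta$, or zero if there is none. Set

$$\hat M_1(\theta)=\hat{\mathrm E}_{\hat\lambda(\theta)}(Y),\qquad \hat M_2(\theta)=\hat{\mathrm E}_{\hat\lambda(\theta)}\{Y(W-\theta)\}.$$

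For a function $g$ and a measure $\nu$, write $(g\star\nu)(\theta)=\int g(\theta+x)\,\nu(dx)$, and write $x\nu$ for the measure $x\,\nu(dx)$. Define two families indexed by rational $\theta$,

$$\Psi(g,P)=\big((g\star P)(\theta),\ (g\star xP)(\theta)-(g\star xP)(0)\big)_{\theta},$$

$$\hat\Psi=\big(\hat M_1(\theta),\ \hat M_2(\theta)-\hat M_2(0)\big)_{\theta}.$$

Fix a metric for the product topology on such families. The estimator $(\hat m,\hat P)$ minimizes the distance from $\Psi(g,P)$ to $\hat\Psi$ over a compact set $\mathcal K$ specified in Theorem 3.

For the marginal effect at $w$, take a continuously differentiable kernel $K$ supported on $[-1,1]$ with $\int K=1$. Put $K_h(x)=h^{-1}K(x/h)$ and

$$N_i=K_h(W_i-w),\qquad F_i=Y_iN_i,\qquad D_i=Y_i\,(K_h)'(W_i-w).$$

The estimator is

$$\hat\mu(w)=\frac1{\bar N}\Big\{\frac{\hat C(F,Z)}{\hat C(W,Z)}-\bar D\Big\},\tag{3}$$

with the value zero if a denominator vanishes.

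We use the coupling of Wu (2005) and martingale decompositions as in Ho and Hsing (1997) and Wu and Mielniczuk (2002). For an $\mathcal F_0$-measurable $A$, let $A^{(j)}$ be obtained by replacing $\varepsilon_{-j}$ with an independent copy $\varepsilon'_{-j}$. For integrable $A$ put

$$\Pi_jA=\mathrm E(A\mid\mathcal F_{-j})-\mathrm E(A\mid\mathcal F_{-j-1})=\mathrm E(A-A^{(j)}\mid\mathcal F_{-j}).$$

Then $A-\mathrm EA=\sum_{j\ge0}\Pi_jA$. For $p\ge2$, Burkholder's inequality gives

$$\|\mathrm E(A\mid\mathcal F_{-J})-\mathrm EA\|_p^2\le C\sum_{j\ge J}\|\Pi_jA\|_p^2 .\tag{4}$$

Finally, put $b_j=0$ for $j\le0$ and

$$c_j=\frac1L\sum_{l=L}^{2L-1}b_{j-l},\qquad s_L=\sum_{j\ge L}b_jc_j,\qquad R_J=\sum_{j\ge J}b_j\xi_{-j}.$$

We have $c_j=0$ for $j<L$ and $c_j\ge cj^{-\alpha}$ for $j\ge2L$. Lemma 2(i) gives $c_j\le Cj^{-\alpha}$. Hence

$$cL^{-\gamma}\le s_L\le CL^{-\gamma}.\tag{5}$$

## 3. The regression function

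We state the assumptions and the theorems, and then the propositions from which the theorems follow. The first assumption says that $T_i$ has weaker memory than $S_i$.

**Assumption W**

(i) $T_0$ is integrable. There are a function $\ell\ge1+|\xi|$, with $\mathrm E e^{c\ell(\varepsilon_0)}<\infty$ for some $c>0$, and constants $\delta_j=o(j^{-\alpha})$ such that almost surely

$$|T_0-T_0^{(j)}|\le\delta_j\{\ell(\varepsilon_{-j})+\ell(\varepsilon_{-j}')\},\qquad j\ge0 .$$

(ii) $\sigma$ and $\tau$ are continuous with at most linear growth, and $m$ is continuous with at most polynomial growth.

Part (i) holds for Lipschitz functions of a vector linear process whose coefficients are $o(j^{-\alpha})$ and whose innovations have an exponential moment. Thus $T_i$ may itself be long-range dependent.

**Assumption E.** For every $\theta$, $\mathrm E(U^\theta\mid X_0)=0$ and $\mathrm E\eta^\theta=0$. Moreover $\mathrm E\{\eta^\theta(X_0+U^\theta)\}$ does not depend on $\theta$.

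For level-free errors, Assumption E says only that $\mathrm E(U_0\mid X_0)=0$ and $\mathrm E\eta_0=0$. The regression error may then be endogenous and correlated with $U_0$. If $\zeta_0$ is independent of $X_0$, it says that the errors have conditional mean zero and constant conditional covariance with each other. Their conditional laws may otherwise vary with $X_0$. In particular, it holds for the heteroscedastic model of Honda (2010) when $\mathrm EU_0=0$.

**Assumption M.** $m\in\mathcal M$. Here $\mathcal M$ is the class of continuous functions $g$ of at most polynomial growth for which there is an integer $r$ such that, for every $y$, $\nabla_y^rg(x)\to0$ as $x\to+\infty$, where $\nabla_yg(x)=g(x+y)-g(x)$.

The class $\mathcal M$ is a vector space. It contains the polynomials and the bounded monotone continuous functions. It also contains every function of polynomial growth that has a derivative of some order tending to zero at $+\infty$.

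Write $\mathrm E_\lambda(A)=\mathrm E(Ae^{\lambda Z_0})/\mathrm E(e^{\lambda Z_0})$ whenever these expectations exist.

**Theorem 1.** *Suppose that Assumptions X and W hold and that $\mathrm EU^\theta$ does not depend on $\theta$. Fix $\theta$. For all large $L$, the equation $\mathrm E_\lambda(W_0)=\mathrm EW_0+\theta$ has a root. If $\lambda_L$ is a root of smallest modulus, then*

$$\lim_{L\to\infty}\mathrm E_{\lambda_L}\{\phi(Y_0,W_0)\}=\mathrm E\,\phi(Y^\theta,W^\theta)$$

*for every continuous $\phi$ of at most polynomial growth. In particular, the law of $\{(Y_i,W_i)\}$ determines the law of $(Y^\theta,W^\theta)$ for every $\theta$.*

The weight $e^{\lambda_LZ_0}$ perturbs each remote innovation very little. Because of LRD, these perturbations add up to a shift of order one in $S_0$. Their effect on $T_0$ vanishes.

**Theorem 2.** *Suppose that two DGPs satisfy Assumptions X, W, E and M, possibly with different constants, and give the same law of $\{(Y_i,W_i)\}$.*

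*(a) They have the same regression function $m$.*

*(b) If $m$ is not a polynomial, they have the same law of $X_0$.*

*(c) If $m$ is not a polynomial, they have the same joint law of $(X_0,U_0,\eta_0)$ in each of two cases: (i) the errors are level-free in both; (ii) $\zeta_0$ is independent of $X_0$ in both, and the characteristic function of $X_0$ has no real zero.*

Three examples show that the main restrictions in (a) cannot be dropped. In the last two, $V_i$ is i.i.d., centred and independent of $\{(\xi_i,\zeta_i)\}$.

1. If $\delta_j=O(j^{-\alpha})$ were allowed, $X_i$ could be a component of $\zeta_i$. A level-free pair $(m,\eta_i)$ could then be replaced by $(m+g,\eta_i-g(X_i))$ for any Lipschitz $g\in\mathcal M$ with $\mathrm Eg(X_0)=0$. So the condition $\delta_j=o(j^{-\alpha})$ is sharp.
2. Without the last part of Assumption E, we could take $S_i$ as the covariate and add $V_i$ to the measurement error. A Lipschitz $m$ would be replaced by $\mathrm E\,m(\cdot+V_0)$.
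3. Without Assumption M, take $V_i=\pm\pi$. The choices $(X_i,U_i,m)=(S_i+V_i,0,\sin)$ and $(S_i,V_i,-\sin)$ give the same data.

**Theorem 3.** *Suppose that Assumptions X, W and E hold, and that each of $m,\sigma,\tau$ satisfies $|g(x)-g(x')|\le C(1+|x|+|x'|)^C|x-x'|$. Let $\mathcal M_0\subset\mathcal M$ be compact under locally uniform convergence and have a common polynomial bound. For a fixed $C_*$, let $\mathcal K=\mathcal M_0\times\{P:\int e^{|x|/C_*}P(dx)\le C_*\}$, and suppose that $\mathcal K$ contains the pair formed by $m$ and the law of $X_0$. If $L=\lfloor\log n\rfloor$, then $\hat m\to m$ in probability, uniformly on compact sets.*

We now state the propositions. Put $k=L^\gamma$, and write $\langle A\rangle=L^{-1}\sum_{l=L}^{2L-1}A_{-l}$ for a stationary sequence $A_i$. Large deviations of $\langle S\rangle$ occur at speed $k$; see Ghosh and Samorodnitsky (2009) for results of this kind. Proposition 1 says that a function whose mean does not respond to shifts is negligible at that speed.

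**Proposition 1.** *Suppose that Assumptions X and W(i) hold. Let $\psi$ be continuous with at most linear growth, and let $\mathrm E\psi(S_0+\theta,T_0)=0$ for all $\theta$. Then for every $t>0$,*

$$\log\mathrm E\exp\{tk\,|\langle\psi(S,T)\rangle|\}=o(k)\qquad\text{as }L\to\infty .$$

**Proposition 2.** *Under the assumptions of Theorem 1, for every $B>0$ and every continuous $\phi$ of at most polynomial growth,*

$$\sup_{|\theta|\le B}\big|\mathrm E_{\theta/s_L}\{\phi(S_0,T_0)\}-\mathrm E\phi(S_0+\theta,T_0)\big|\to0 .$$

The two convolution equations in Proposition 3 are those of Hausman et al. (1991) and Schennach (2007), where the shifts come from an observed instrument. The elimination step in its proof follows Schennach (2007) and Zinde-Walsh (2014).

**Proposition 3.** *Let $m,\tilde m\in\mathcal M$, and let $P,\tilde P$ be probability measures with an exponential moment. Suppose that $m\star P=\tilde m\star\tilde P$ and that $m\star xP-\tilde m\star x\tilde P$ is constant. Then $m=\tilde m$. If $m$ is not a polynomial, then also $P=\tilde P$.*

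**Proposition 4.** *Under the assumptions of Theorem 3, for every $B>0$ and for $A=W$, $Y$ and $YW$,*

$$\sup_{|\lambda|\le B/s_L}|\hat{\mathrm E}_\lambda(A)-\mathrm E_\lambda(A_0)|\to0\quad\text{in probability}.$$

**Proof of Theorem 1.** Put $B=|\theta|+1$. For every $u$ we have $\mathrm EW^{u}=\mathrm EW_0+u$. Hence Proposition 2 gives

$$\sup_{|\lambda|\le B/s_L}|\mathrm E_\lambda(W_0)-\mathrm EW_0-\lambda s_L|\to0 .\tag{6}$$

By the intermediate value theorem, for large $L$ there is a root with $|\lambda|\le B/s_L$. By (6), $\lambda_Ls_L\to\theta$. The limit formula now follows from Proposition 2 and the continuity of $u\mapsto\mathrm E\phi(Y^u,W^u)$. Its left-hand side depends only on the law of the observations. ∎

**Proof of Theorem 2.** Mark the second DGP with a tilde, and let $P$ be the law of $X_0$. By Theorem 1, the two DGPs give the same law of $(Y^\theta,W^\theta)$ for every $\theta$. Assumption E gives

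$$\mathrm EY^\theta=(m\star P)(\theta),\qquad \mathrm E\{Y^\theta(W^\theta-\theta)\}=(m\star xP)(\theta)+\text{constant}.\tag{7}$$

Thus (a) and (b) follow from Proposition 3.

For (c)(i), fix $t$ and put $\nu_l(dx)=\mathrm E(\eta_0^le^{\mathrm itW_0};X_0\in dx)$. Since $W^\theta=W_0+\theta$, the function

$$\mathrm E\{(Y^\theta)^{r+1}e^{\mathrm itW_0}\}=\sum_{l=0}^{r+1}\binom{r+1}{l}(m^{r+1-l}\star\nu_l)(\theta)$$

is the same for both DGPs. If $\nu_l=\tilde\nu_l$ for all $l<r$, it follows that $m\star(\nu_r-\tilde\nu_r)$ is constant. Lemma 4 then gives $\nu_r=\tilde\nu_r$. By induction, the quantities $\mathrm E(\eta_0^re^{\mathrm itW_0+\mathrm isX_0})$ agree for all $r,s,t$. Since $\eta_0$ has an exponential moment by Lemma 1(i), the joint laws agree.

For (c)(ii), fix $s,t$ and put

$$g(x)=\mathrm E\exp[\mathrm is\{m(x)+\sigma(x,\zeta_0)\}+\mathrm it\{x+\tau(x,\zeta_0)\}].$$

Then $(g-\tilde g)\star P=0$. The characteristic function of $P$ is smooth and has no zero, so the distributional Fourier transform of $g-\tilde g$ vanishes. Hence the conditional laws of $(Y_0,W_0)$ given $X_0$ agree. ∎

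**Proof of Theorem 3.** By Proposition 4, (6) holds in probability with $\hat{\mathrm E}_\lambda(W)$ and $\bar W$ in place of $\mathrm E_\lambda(W_0)$ and $\mathrm EW_0$. As in the proof of Theorem 1, $\hat\lambda(\theta)s_L\to\theta$ in probability. Propositions 2 and 4 and (7) then give $\hat\Psi\to\Psi(m,P)$ in probability.

By the triangle inequality, the minimizer satisfies $\Psi(\hat m,\hat P)\to\Psi(m,P)$ in probability. The map $\Psi$ is continuous on the compact set $\mathcal K$, where the measures carry the weak topology. By Proposition 3, $\Psi(g,Q)=\Psi(m,P)$ implies $g=m$. Therefore $\Psi(g,Q)$ stays away from $\Psi(m,P)$ when $g$ lies outside any given neighbourhood of $m$. This proves the theorem. ∎

## 4. The marginal effect

In this section the errors are level-free. We estimate

$$\mu(w)=\mathrm E\{m'(X_0)\mid W_0=w\}$$

at a fixed point $w$. This is the mean effect of a small change in the true covariate on units whose recorded value is $w$. It is generally different from both $m'(w)$ and the slope of $\mathrm E(Y_0\mid W_0=w)$. Assumptions W, E and M are not used here, so $\mathrm E(U_0\mid X_0)$ need not vanish.

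Put $\omega_i=V_i+U_i$, so that $W_i=S_i+\omega_i$. Suppose that $\omega_0$ has a conditional density $p(v)$ given $\mathcal F_{-1}$, and define the random function

$$q(z,v)=p(v)\,\mathrm E\{m(z+V_0)+\eta_0\mid\omega_0=v,\mathcal F_{-1}\}.$$

For a function $g(z,v)$, let $[g]_r$ be the supremum over $|z+v-w|\le1$ of the absolute values of $g$ and of its partial derivatives up to order $r$. Fix $\kappa>0$ and put $\kappa_*=\min(\kappa,\gamma/2)$.

**Assumption R**

(i) $m$ is continuously differentiable and $|m'|\le C_0$. Also $\|\xi_0\|_{16}\le C_0$, $\|\omega_0\|_{16}\le C_0$, and $\|\omega_0-\omega_0^{(j)}\|_{16}\le C_0j^{-\alpha-\kappa}$ for $j\ge1$.

(ii) Each of $g=p$ and $g=q$ is twice continuously differentiable, and for $j\ge1$,

$$\|[g]_2\|_{16}\le C_0,\qquad\|[g-g^{(j)}]_1\|_{16}\le C_0j^{-\alpha},\qquad\|[g-g^{(j)}]_0\|_{16}\le C_0j^{-\alpha-\kappa}.$$

(iii) The density of $W_0$ satisfies $f_W(w)\ge1/C_0$. For $|y-w|\le1$,

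$$\|p(y-S_0)\,\mathrm E(Y_0^2\mid W_0=y,\mathcal F_{-1})\|_2\le C_0 .$$

For an example, let $V_i=\xi_i$ have a positive density $f$ with two bounded continuous derivatives, and let $m'$ and $m''$ be bounded and continuous. Let $(U_i,\eta_i)$ be a linear process independent of $\{\xi_i\}$ with coefficients $O(j^{-\alpha-\kappa})$. Then

$$q(z,v)=\mathrm E[\{m(z+v-U_0)+\eta_0\}f(v-U_0)\mid\mathcal F_{-1}],$$

and Assumption R holds for some $C_0$ whenever all innovations have finite moments of every order. The measurement error may be normal or discrete.

Let $\mathcal P$ be the class of DGPs with level-free errors that satisfy Assumptions X and R for given $\gamma,\kappa,C_0$. We use the versions

$$f_W(y)=\mathrm E\,p(y-S_0),\qquad\mu(y)f_W(y)=\mathrm E\,q_z(S_0,y-S_0),\tag{8}$$

where subscripts on $q$ denote partial derivatives. Both functions in (8) are Lipschitz on $[w-1,w+1]$. All constants below are uniform over $\mathcal P$. The exponent in section 1 can be written as

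$$\rho=\kappa_*/\max(1,\gamma+3\kappa_*).$$

**Theorem 4.** *Let $C\le L\le n/4$ and $0<h\le(\log n)^{-2}$, and put*

$$r_n=h+L^{-\kappa_*}+\Big(\frac{L^\gamma}{nh}\Big)^{1/2}+\Big(\frac1{nh^3}\Big)^{1/2}.$$

*Then for all $t>0$,*

$$\sup_{\mathcal P}\mathrm P\{|\hat\mu(w)-\mu(w)|>tr_n\}\le C\{t^{-1}+(L/n)^{\gamma/2}+r_n\}.\tag{9}$$

*Consequently, with the infimum taken over all estimators,*

$$\lim_{t\to\infty}\limsup_{n\to\infty}\inf_{\tilde\mu}\sup_{\mathcal P}\mathrm P\{|\tilde\mu-\mu(w)|>tn^{-\rho}\}=0.\tag{10}$$

**Theorem 5.** *If $C_0$ is large enough, depending on $\gamma,\kappa,w$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\inf_{\tilde\mu}\sup_{\mathcal P}\mathrm P\{|\tilde\mu-\mu(w)|\ge cn^{-\rho}\}\ge\frac14 .$$

*This remains true if $\{\eta_i\}$ is required to be a centred Gaussian process independent of $\{(X_i,U_i)\}$.*

The optimal $L$ and $h$ depend on $\gamma$ and $\kappa$. The choice $L=\lfloor n^{1/2}\rfloor$, $h=n^{-1/6}$ uses neither, and by (9) it still gives the polynomial rate $n^{-\min(1/6,\,\kappa_*/2)}$.

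To state the propositions, define

$$\Gamma(z)=\int K_h(y-w)\,q(z,y-z)\,dy,\qquad a=\mathrm E\,\Gamma'(S_0).$$

Then $\mathrm E(F_0\mid\mathcal F_{-1})=\Gamma(S_0)$, and integration by parts gives

$$\mathrm E(D_0\mid\mathcal F_{-1})=-\int K_h(y-w)\,q_v(S_0,y-S_0)\,dy.\tag{11}$$

The derivative of $q(z,y-z)$ in $z$ is $q_z-q_v$. Hence (8) and (11) yield

$$a-\mathrm ED_0=\int K_h(y-w)\mu(y)f_W(y)\,dy=\mu(w)f_W(w)+O(h).\tag{12}$$

This is a control function identity in the spirit of Newey et al. (1999), with the unobserved $S_0$ as the instrument. The next two propositions show that $\hat C(F,Z)/\hat C(W,Z)$ estimates $a$. Put

$$e_i=F_i-\mathrm EF_0-a(W_i-\mathrm EW_0).$$

**Proposition 5.** *Uniformly over $\mathcal P$ and $0<h\le1$,*

$$\|\mathrm E\{(\Pi_0e_0)^2\mid\mathcal F_{-1}\}\|_2\le C/h,\qquad\|\Pi_je_0\|_4\le Cj^{-\alpha-\kappa_*}\quad(j\ge1).$$

**Proposition 6.** *Under the conditions of Theorem 4, with $v_L=\mathrm{Cov}(W_0,Z_0)$, the following hold.*

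*(a) $v_L\ge cL^{-\gamma}$ and $\mathrm E|\hat C(W,Z)-v_L|\le C(Ln)^{-\gamma/2}$.*

*(b) $\mathrm E|\hat C(e,Z)|\le CL^{-\gamma}r_n$.*

*(c) $\mathrm E|\bar D-\mathrm ED_0|+\mathrm E|\bar N-f_W(w)|\le Cr_n$.*

**Proposition 7.** *Let $C_0$ be large enough. Let $\epsilon_n$ be one of (a) $n^{-\kappa_*/(\gamma+3\kappa_*)}$; (b) $n^{-\kappa}$, provided $\gamma+2\kappa<1$; (c) $n^{-\gamma/2}$. For all large $n$, the subclass in Theorem 5 contains two DGPs whose values of $\mu(w)$ differ by at least $c\epsilon_n$ and whose laws of $(Y_i,W_i)_{1\le i\le n}$ have Kullback–Leibler divergence at most $1/2$.*

**Proof of Theorem 4.** From (3),

$$\bar N\{\hat\mu(w)-\mu(w)\}=\frac{\hat C(e,Z)}{\hat C(W,Z)}-(\bar D-\mathrm ED_0)+\{a-\mathrm ED_0-\mu(w)\bar N\}.$$

By Proposition 6, the event on which $\hat C(W,Z)\ge v_L/2$ and $\bar N\ge f_W(w)/2$ has probability at least $1-C(L/n)^{\gamma/2}-Cr_n$. By (12) and Proposition 6, the expectation of $|\hat\mu(w)-\mu(w)|$ over this event is at most $Cr_n$. Markov's inequality gives (9).

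For (10), take $L=\lfloor\epsilon n^{1/\max(1,\gamma+3\kappa_*)}\rfloor$ with $0<\epsilon\le1/4$, and $h=L^{-\kappa_*}$. Then $nh^3\ge L^\gamma\ge h^{-2}$. So $r_n\le4h\le C\epsilon^{-\kappa_*}n^{-\rho}$. Apply (9), let $n\to\infty$, then $t\to\infty$, and finally $\epsilon\to0$. ∎

**Proof of Theorem 5.** If $\gamma+3\kappa_*\ge1$, then $n^{-\rho}$ is the sequence in Proposition 7(a). Otherwise $\rho=\kappa_*$, and it is the sequence in (b) or (c). By Pinsker's inequality, the two laws have total variation distance at most $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of them. Applying this to the test that chooses the value of $\mu(w)$ nearer to $\tilde\mu$ proves the theorem. ∎

## 5. Proofs of propositions

We say that an integrable $\mathcal F_0$-measurable $A$ has *envelope* $a_j$ if $|\Pi_jA|\le a_j\ell(\varepsilon_{-j})$ for all $j\ge0$. Under Assumptions X and W(i), a $\Lambda$-Lipschitz function of $(S_0,T_0)$ has envelope $C\Lambda(j+1)^{-\alpha}$. For events $\Omega_L$, put

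$$\mathcal R(\Omega_L)=\limsup_{L\to\infty}k^{-1}\log\mathrm P(\Omega_L).$$

**Proof of Proposition 1.** Abbreviate $\langle\psi(S,T)\rangle$ to $\langle\psi\rangle$. We have $|\langle\psi\rangle|\le C(1+\langle|S|+|T|\rangle)$. By Lemma 2(i), the last average has envelope $Cj^{-\alpha}I(j\ge L)$. Since $\gamma<\alpha$, Lemma 1(ii) gives $\log\mathrm Ee^{2tk|\langle\psi\rangle|}=O(k)$. Also

$$\mathrm Ee^{tk|\langle\psi\rangle|}\le e^{10tk\epsilon}+\big(\mathrm Ee^{2tk|\langle\psi\rangle|}\big)^{1/2}\,\mathrm P(|\langle\psi\rangle|>10\epsilon)^{1/2}.$$

The hypotheses are symmetric in $\pm\psi$. So it suffices to prove that $\mathcal R(\langle\psi\rangle>10\epsilon)=-\infty$ for every $\epsilon>0$.

For $\Lambda$ at least some $\Lambda_0$, the function $\psi_\Lambda(x)=\sup_y\{\psi(y)-\Lambda|x-y|\}$ is finite and $\Lambda$-Lipschitz. It decreases to $\psi$ as $\Lambda\to\infty$. By dominated convergence and Dini's theorem, $\mathrm E\psi_\Lambda(S_0+\theta,T_0)$ decreases to zero locally uniformly in $\theta$. It is at most $C_2(1+|\theta|)$, where $C_2$ does not depend on $\Lambda\ge\Lambda_0$.

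Take $B\ge1$ so large that $4C_2\mathrm E(|S_0|-B)_+\le\epsilon$, and put $g(s)=4C_2(|s|-2B)_+$. Then $\mathrm Eg(S_0+\theta)\le\epsilon$ for $|\theta|\le B$. By Jensen's inequality, $\mathrm Eg(S_0+\theta)\ge C_2(1+|\theta|)$ for $|\theta|\ge4B$.

Now choose $\Lambda$ so that $\mathrm E\psi_\Lambda(S_0+\theta,T_0)\le\epsilon$ for $|\theta|\le4B$. The Lipschitz function $\psi_\Lambda-g$ then has mean at most $\epsilon$ under every shift $\theta$. Lemma 3(ii) applies to it with an arbitrarily large range of shifts, so

$$\mathcal R(\langle\psi_\Lambda-g\rangle>5\epsilon)=-\infty .$$

The Lipschitz constant of $g$ does not depend on $B$. Lemma 3(ii) therefore gives $\mathcal R(\langle g\rangle>5\epsilon)\le-c_\epsilon B^{1-\gamma}$, with $c_\epsilon>0$ independent of $B$. Since $\psi\le(\psi_\Lambda-g)+g$, we obtain $\mathcal R(\langle\psi\rangle>10\epsilon)\le-c_\epsilon B^{1-\gamma}$. Let $B\to\infty$. ∎

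**Proof of Proposition 2.** The claimed limit is continuous in $\theta$. So it suffices to treat an arbitrary sequence $\lambda=\lambda_L$ with $\lambda s_L\to\theta$. By (5), $\lambda=O(k)$. Let $Q$ be the probability measure with expectation $\mathrm E_\lambda$. We have

$$Z_0=\mathrm EW_0+\sum_jc_j\xi_{-j}+\langle\psi\rangle,\qquad\psi(s,v,\zeta)=v+\tau(s+v,\zeta)-\mathrm EW_0,$$

and $\psi$ satisfies the conditions of Proposition 1.

Let $A=\sum_ja_j\xi_{-j}$, where $\max_j|a_j|\to0$ and $\sum_ja_j^2=O(k)$. Since $\log\mathrm Ee^{t\xi_0}=t^2/2+O(|t|^3)$, we have $\log\mathrm Ee^{uA}=\frac12u^2\sum_ja_j^2+o(k)$ for each fixed $u$. For $u>1$, Hölder's inequality and Proposition 1 give

$$u\log\mathrm Ee^{A/u}-o(k)\le\log\mathrm Ee^{A+\lambda\langle\psi\rangle}\le u^{-1}\log\mathrm Ee^{uA}+o(k).$$

Letting $u\downarrow1$, we obtain

$$\log\mathrm Ee^{A+\lambda\langle\psi\rangle}=\frac12\sum_ja_j^2+o(k).\tag{13}$$

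Apply (13) with $a_j=\lambda c_j+tkb_jI(j\ge L)$ and with $a_j=\lambda c_j$. This is allowed because $kL^{-\alpha}\to0$. Subtracting,

$$\log\mathrm E_\lambda e^{tk(R_L-\theta)}=tk(\lambda s_L-\theta)+\frac{t^2k^2}2\sum_{j\ge L}b_j^2+o(k)\le Ct^2k+o(k).$$

Markov's inequality, with small $t$ of either sign, shows that $R_L\to\theta$ in $Q$-probability. Applying (13) with $2\lambda$ in place of $\lambda$ also gives

$$\mathrm E\{(dQ/d\mathrm P)^2\}\le e^{Ck}.\tag{14}$$

Let $\phi$ be bounded and Lipschitz, and put $G=\mathrm E\{\phi(S_0-R_L+\theta,T_0)\mid\mathcal F_{-L}\}$. Lemma 3(i), (14) and the Cauchy–Schwarz inequality show that $G-\mathrm EG\to0$ in $Q$-probability. The density $dQ/d\mathrm P$ is $\mathcal F_{-L}$-measurable. Hence

$$\mathrm E_\lambda\phi(S_0,T_0)=\mathrm E_\lambda G+o(1)=\mathrm EG+o(1)=\mathrm E\phi(S_0+\theta,T_0)+o(1),$$

where the last step uses $\mathrm E|R_L|\to0$. This proves weak convergence.

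It remains to check uniform integrability. Put $H=|S_0|+|T_0|$ and $H'=\mathrm E(H\mid\mathcal F_{-L})$. Lemma 1(ii) and (14) give $\mathrm E_\lambda e^{kH'}\le e^{Ck}$. So $\mathrm E_\lambda e^{H'}\le C$ by Jensen's inequality. Lemma 1(i) gives $\mathrm E(e^{c(H-H')}\mid\mathcal F_{-L})\le C$ for small $c$. Hence $\mathrm E_\lambda e^{cH}\le C$, and the convergence extends to continuous $\phi$ of polynomial growth. ∎

**Proof of Proposition 3.** Let $\chi$ and $\tilde\chi$ be the characteristic functions of $P$ and $\tilde P$. They are analytic in a strip. Put $\nu=(xP)*\tilde P-P*(x\tilde P)$, whose Fourier transform is $-\mathrm i(\chi'\tilde\chi-\chi\tilde\chi')$. Since $(g\star\nu_1)\star\nu_2=g\star(\nu_1*\nu_2)$, the two hypotheses show that $m\star\nu$ is constant.

If $m$ is not a polynomial, Lemma 4 gives $\nu=0$. Then $\chi/\tilde\chi=1$ near zero, and $P=\tilde P$ by analyticity.

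If $m$ is a polynomial of degree $r$, the constancy of $m\star\nu$ forces the moments of $\nu$ of order less than $r$ to vanish. Then $(\chi/\tilde\chi)'(t)=O(|t|^r)$ near zero. So $P$ and $\tilde P$ have the same moments up to order $r$.

In both cases $m\star\tilde P=m\star P=\tilde m\star\tilde P$. By Lemma 4, $m-\tilde m$ is a polynomial. The operation $\star\tilde P$ preserves the leading term of a polynomial, so $m=\tilde m$. ∎

**Proof of Proposition 4.** The Lipschitz conditions, Lemma 1(i) and Lemma 2(i) give, for every finite $u$,

$$\|Y_0-Y_0^{(j)}\|_u+\|W_0-W_0^{(j)}\|_u+\|Z_0-Z_0^{(j)}\|_u\le C(j+1)^{-\alpha}.$$

Because $\gamma<1$ and $L=\lfloor\log n\rfloor$, we have $e^{Ck}=n^{o(1)}$. By (13) and Jensen's inequality, $\|e^{\lambda Z_0}\|_u$ and $1/\mathrm Ee^{\lambda Z_0}$ are at most $n^{o(1)}$, uniformly in $|\lambda|\le B/s_L$.

Let $A$ be $1$, $W$, $Y$ or $YW$, and let $H=A_0Z_0^re^{\lambda Z_0}$ with $r=0$ or $1$. Hölder's inequality and $|e^x-e^y|\le|x-y|(e^x+e^y)$ give $\|H-H^{(j)}\|_2\le n^{o(1)}(j+1)^{-\alpha}$.

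Put $\Delta(\lambda)=\overline{Ae^{\lambda Z}}-\mathrm E(A_0e^{\lambda Z_0})$. By Lemma 2(ii), $\|\Delta(\lambda)\|_2+\|\Delta'(\lambda)\|_2\le n^{-\gamma/2+o(1)}$ uniformly in $\lambda$. Since $\sup|\Delta|\le|\Delta(0)|+\int|\Delta'|$, we get $\mathrm E\sup|\Delta|\le n^{-\gamma/2+o(1)}$. Taking ratios proves the proposition. ∎

**Proof of Proposition 5.** The first bound follows from Assumption R(iii), $\int K_h^2\le C/h$, $|a|\le C$ and $\Pi_0W_0=\Pi_0\omega_0$.

Let $j\ge1$, and put $H=\Gamma'(S_0)$ and $d_j=\xi_{-j}-\xi(\varepsilon'_{-j})$. Taylor's formula gives

$$|\Gamma(S_0)-\Gamma^{(j)}(S_0^{(j)})-b_jd_jH|\le C[q]_2\,b_j^2d_j^2+C[q-q^{(j)}]_0 .$$

We have $\Pi_jF_0=\Pi_j\Gamma(S_0)$, and $\xi(\varepsilon_{-j}')$ is centred and independent of $\mathcal F_0$. Conditioning on $\mathcal F_{-j}$ therefore gives

$$\|\Pi_jF_0-b_j\xi_{-j}\mathrm E(H\mid\mathcal F_{-j})\|_4\le C(j^{-2\alpha}+j^{-\alpha-\kappa}).$$

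Next,

$$\|H-H^{(j)}\|_8\le Cb_j\|[q]_2\,d_j\|_8+C\|[q-q^{(j)}]_1\|_8\le Cj^{-\alpha}.\tag{15}$$

By (4), $\|\mathrm E(H\mid\mathcal F_{-j})-a\|_8\le Cj^{-\gamma/2}$. Hence $\|\Pi_jF_0-ab_j\xi_{-j}\|_4\le Cj^{-\alpha-\kappa_*}$. Finally, $\Pi_jW_0=b_j\xi_{-j}+\Pi_j\omega_0$, and Assumption R(i) bounds the last term. ∎

**Proof of Proposition 6.** Put $\tilde Z_i=Z_i-\mathrm EZ_0$ and $\tilde W_i=W_i-\mathrm EW_0$. Lemma 2(i) and (4) give

$$\|Z_0-Z_0^{(j)}\|_4\le Cj^{-\alpha}I(j\ge L),\qquad\|\tilde Z_0\|_4\le CL^{-\gamma/2}.$$

For a centred stationary sequence $A_i$, put $A_i'=\mathrm E(A_i\mid\mathcal F_{i-L})$. Since $\tilde Z_0$ is $\mathcal F_{-L}$-measurable, for each $j<L$ the time shifts of $\tilde Z_0\Pi_jA_0$ are martingale differences. Thus

$$\big\|\overline{\tilde Z(A-A')}\big\|_2\le Cn^{-1/2}\sum_{j<L}\|\tilde Z_0\Pi_jA_0\|_2 .\tag{16}$$

The same bound holds with $\tilde Z$ replaced by $1$.

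(a) Put $\kappa'=\min\{\kappa,(1-\alpha)/2\}$. By Assumption R(i), Lemma 2(i) and (4),

$$\|\tilde W_0'-R_L\|_2+\Big\|\tilde Z_0-\sum_jc_j\xi_{-j}\Big\|_2\le CL^{-\gamma/2-\kappa'}.$$

Hence $v_L=\mathrm E(\tilde W_0'\tilde Z_0)=s_L+O(L^{-\gamma-\kappa'})$, and (5) gives the lower bound. Now write

$$\hat C(W,Z)-v_L=\overline{\tilde Z(\tilde W-\tilde W')}+\big(\overline{\tilde Z\tilde W'}-v_L\big)-\overline{\tilde W}\;\overline{\tilde Z}.$$

By (16), the first term has $L^2$ norm at most $Cn^{-1/2}L^{-\gamma/2}L^{1-\alpha}\le C(Ln)^{-\gamma/2}$. The variable $A=\tilde Z_0\tilde W_0'$ satisfies $\|A-A^{(j)}\|_2\le CL^{-\gamma/2}(j+1)^{-\alpha}$, so Lemma 2(ii) gives the same bound for the second term. Lemma 2(ii) and the Cauchy–Schwarz inequality give it in $L^1$ for the third.

(b) By Proposition 5 and (4), $\|e_0'\|_2\le CL^{-\gamma/2-\kappa_*}$. Proposition 5 also gives

$$\sum_{j<L}\|\tilde Z_0\Pi_je_0\|_2\le CL^{-\gamma/2}\big(h^{-1/2}+\log L+L^{1-\alpha-\kappa_*}\big),$$

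where for $j=0$ we first condition on $\mathcal F_{-1}$. We have $\log L\le h^{-1/2}$ and $n^{-1/2}L^{1-\alpha}\le L^{-\gamma/2}$. So (16) and the Cauchy–Schwarz inequality yield

$$\mathrm E\big|\overline{\tilde Ze}\big|\le CL^{-\gamma/2}\{(nh)^{-1/2}+L^{-\gamma/2-\kappa_*}\}\le CL^{-\gamma}r_n .$$

The same argument with $\tilde Z$ replaced by $1$ gives $\|\bar e\|_2\le CL^{-\gamma/2}r_n$. Hence the product $\bar e\,\overline{\tilde Z}$ also has $L^1$ norm at most $CL^{-\gamma}r_n$.

(c) Assumption R(iii) gives $\mathrm ED_0^2\le Ch^{-3}$. So the mean of the martingale differences $D_i-\mathrm E(D_i\mid\mathcal F_{i-1})$ has $L^2$ norm at most $C(nh^3)^{-1/2}$. By (11), the bound (15) also holds for $\mathrm E(D_0\mid\mathcal F_{-1})$ in place of $H$. By Lemma 2(ii), the remaining part of $\bar D-\mathrm ED_0$ has norm at most $Cn^{-\gamma/2}\le CL^{-\kappa_*}$. The same argument with $p$ in place of $q$ applies to $\bar N$, and $\mathrm EN_0=f_W(w)+O(h)$. ∎

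**Proof of Proposition 7.** Put $d=1-\alpha$, and let $b_{j+1}$ be the coefficient of $z^j$ in $(1-z)^{-d}$. These coefficients decrease and satisfy Assumption X. Let $\xi_i$ be standard normal.

If a stationary process has spectral density at least $c|u|^{-2\beta}$, its $n\times n$ covariance matrix $\Sigma$ satisfies

$$x^T\Sigma^{-1}x\le C\int_{-\pi}^\pi\Big|\sum_{l=1}^nx_le^{\mathrm ilu}\Big|^2|u|^{2\beta}\,du.\tag{17}$$

This follows from $x^T\Sigma^{-1}x=\sup_y(y^Tx)^2/y^T\Sigma y$, Parseval's identity and the Cauchy–Schwarz inequality.

For (a) and (b), let $\omega_i$ be i.i.d. standard normal, and let $\{\xi_i\}$, $\{\omega_i\}$ and $\{\eta_i\}$ be independent. Put $W_i=S_i+\omega_i$ and $R_{i,J}=\sum_{j>J}b_j\xi_{i-j}$. For a smooth function $\Delta$ with $|\Delta'|\le1/2$, let $m$ be the inverse of $x\mapsto x-\Delta(x)$, and set

$$U_i=\Delta(W_i-R_{i,J}),\qquad V_i=\omega_i-U_i .$$

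Then $p$ is the standard normal density, and

$$q(z,v)=p(v)\big\{m\big(z+v-\Delta(v+S_0-R_{0,J})\big)+\mathrm E(\eta_0\mid\mathcal F_{-1})\big\}.\tag{18}$$

Since $m(W_i-\Delta(W_i))=W_i$,

$$|m(X_i)-W_i|\le2\,|\Delta(W_i)-\Delta(W_i-R_{i,J})|.\tag{19}$$

We compare this DGP with the one for $\Delta=0$, where $\mu(w)=1$. Given $\{(\xi_i,\omega_i)\}$, the two response vectors are normal with the same covariance matrix. The divergence between the laws of the data is at most the expected divergence between these normal laws.

(a) Let $\eta_i$ be i.i.d. standard normal. Take $\Delta(x)=\epsilon^2g((x-w)/\epsilon)$, where $g$ is smooth and compactly supported with $g(0)=0$ and $g'(0)=1$. Take $J=\lfloor\epsilon^{-1/\kappa}\rfloor$.

For small $\epsilon$, the functions $\Delta''$, $m'$ and $m''$ are bounded uniformly in $\epsilon$, and $|\Delta'|\le C\epsilon$. By (18), $[q]_2\le C$, and $q=q^{(j)}$ for $j>J$. For $j\le J$, with $d_j$ as in the proof of Proposition 5,

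$$[q-q^{(j)}]_1\le Cb_j|d_j|,\qquad[q-q^{(j)}]_0\le C\epsilon b_j|d_j|\le Cj^{-\alpha-\kappa}|d_j|.$$

The other parts of Assumption R are immediate. Since $|U_0|\le C\epsilon^2$, we have $\mu(w)=m'(w)+O(\epsilon^2)=1+\epsilon+O(\epsilon^2)$. Integrating the square of (19) first over $\omega_i$, we bound the divergence by

$$Cn\,\mathrm E\min(\epsilon^5,\epsilon^3R_{0,J}^2)\le Cn\epsilon^3\min(\epsilon^2,\epsilon^{\gamma/\kappa})=Cn\epsilon^{3+\gamma/\kappa_*}.$$

Take $\epsilon=cn^{-\kappa_*/(\gamma+3\kappa_*)}$ with $c$ small.

(b) Here $0<d-\kappa<1/2$. Let $\eta_i$ be the Gaussian linear process with transfer function $(1-z)^{-(d-\kappa)}$, whose coefficients are $O(j^{-\alpha-\kappa})$. Take $\Delta(x)=\epsilon x$, $J=n$ and $\epsilon=cn^{-\kappa}$. Since $\epsilon\le j^{-\kappa}$ for $j\le n$, Assumption R again follows from (18). Now

$$\mu(w)=\frac1{1-\epsilon},\qquad m(X_i)-W_i=\frac{\epsilon}{1-\epsilon}R_{i,n}.$$

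We have $\|R_{i,n}\|_2\le Cn^{-\gamma/2}$. The coefficients of $R_{i,n}-R_{i-1,n}$ have absolute sum $2b_{n+1}\le Cn^{-1/2-\gamma/2}$. The triangle inequality and summation by parts therefore give

$$\Big\|\sum_{l=1}^nR_{l,n}e^{\mathrm ilu}\Big\|_2\le Cn^{-\gamma/2}\min(n,|u|^{-1}).$$

By (17), the divergence is at most

$$C\epsilon^2n^{-\gamma}\int_{-\pi}^{\pi}\min(n^2,u^{-2})\,|u|^{2(d-\kappa)}\,du\le C\epsilon^2n^{2\kappa}.$$

This is at most $1/2$ for small $c$.

(c) Let $V_i\sim N(w+\theta,1)$, $U_i\sim N(0,1)$ and $\eta_i\sim N(0,1)$ be i.i.d. sequences, independent of each other and of $\{\xi_i\}$. Let $m(x)=-\cos(x-w)$. Assumption R holds uniformly in $|\theta|\le1$, as in the example following it. With $\beta=\mathrm{Var}(X_0)/\mathrm{Var}(W_0)<1$, normal conditioning gives

$$\mu(w)=e^{-\beta/2}\sin\{(1-\beta)\theta\}.$$

The divergence between the laws of the data for $\theta$ and for $0$ is at most that between the laws of $(X_1,\ldots,X_n)$. By (17), the latter is at most

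$$C\theta^2\int_{-\pi}^\pi\min(n^2,u^{-2})\,|u|^{2d}\,du\le C\theta^2n^\gamma .$$

Take $\theta=cn^{-\gamma/2}$ with $c$ small. ∎

## 6. Technical lemmas

Lemmas 1 and 2 are standard martingale and covariance bounds, and Lemma 4 is a Tauberian argument. Lemma 3 is the main step behind Theorem 1. Assumptions X and W(i) are in force in Lemmas 1 and 3.

**Lemma 1.** *There are constants $c_1,C_1>0$ with the following properties.*

*(i) Suppose that $A$ has a square summable envelope $a_j\le c_1$. Then $\mathrm Ee^{A-\mathrm EA}$ and, for every $J$, $\mathrm E[\exp\{A-\mathrm E(A\mid\mathcal F_{-J})\}\mid\mathcal F_{-J}]$ are at most $\exp(C_1\sum_ja_j^2)$.*

*(ii) Suppose that $A_L$ has envelope $a_{L,j}$, where $k\max_ja_{L,j}\to0$ and $\limsup k\sum_ja_{L,j}^2\le v<\infty$. Then $\log\mathrm Ee^{tk|A_L-\mathrm EA_L|}=O(k)$ for every $t>0$. Moreover, for $x>0$,*

$$\mathcal R(|A_L-\mathrm EA_L|>x)\le-\frac{x^2}{4C_1v},$$

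*where the right-hand side is $-\infty$ if $v=0$.*

**Proof.** Choose $c_1$ so that $C_1=\mathrm E\{\ell(\varepsilon_0)^2e^{c_1\ell(\varepsilon_0)}\}$ is finite. Since $e^x\le1+x+x^2e^{|x|}$, we have $\mathrm E(e^{\Pi_jA}\mid\mathcal F_{-j-1})\le e^{C_1a_j^2}$. Applying this for $j=0,\ldots,J-1$ in turn gives the conditional bound. Fatou's lemma gives the unconditional one.

For (ii), apply (i) to $\pm tkA_L$. This gives $\mathrm Ee^{tk|A_L-\mathrm EA_L|}\le2\exp\{C_1t^2k(v+o(1))\}$. Use Markov's inequality and optimize over $t$. ∎

**Lemma 2.** *(i) Let $0<\beta<1$. Suppose that $0\le a_j\le(j+1)^{-\beta}$ for $j\ge0$ and that $a_j=0$ for $j<0$. Then*

$$\frac1L\sum_{l=L}^{2L-1}a_{j-l}\le Cj^{-\beta}I(j\ge L).$$

*(ii) Suppose that $A_0$ is $\mathcal F_0$-measurable and $\|\Pi_jA_0\|_2\le(j+1)^{-\alpha}$ for all $j\ge0$. If $L\le n/4$, the mean of its time shifts satisfies $\|\bar A-\mathrm EA_0\|_2\le Cn^{-\gamma/2}$.*

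**Proof.** (i) For $L\le j\le4L$, the average is at most $L^{-1}\sum_{l=0}^{3L}(l+1)^{-\beta}\le CL^{-\beta}$. For $j>4L$, every index $j-l$ exceeds $j/2$.

(ii) By orthogonality of the projections,

$$|\mathrm{Cov}(A_0,A_l)|\le\sum_{j\ge0}(j+1)^{-\alpha}(j+l+1)^{-\alpha}\le C(l+1)^{-\gamma}.$$

Summing these covariances gives the result. ∎

**Lemma 3.** *Let $g$ be $\Lambda$-Lipschitz, let $B\ge1$, and put $J=\lceil L/B\rceil$ and*

$$G(z)=\mathrm E\{g(S_0-R_J+z,T_0)\mid\mathcal F_{-J}\}.$$

*(i) For every $z$ and every $\epsilon>0$, $\mathcal R(|G(z)-\mathrm EG(z)|>\epsilon)=-\infty$.*

*(ii) Suppose that $\mathrm Eg(S_0+\theta,T_0)\le\epsilon$ for $|\theta|\le B$. Then*

$$\mathcal R(\langle g(S,T)\rangle>5\epsilon)\le-c\min(1,\epsilon^2/\Lambda^2)\,B^{1-\gamma},$$

*where $c>0$ does not depend on $g$, $\epsilon$ or $B$.*

**Proof.** (i) The variable $S_0-R_J$ does not involve $\varepsilon_{-j}$ for $j\ge J$. So $G(z)$ has envelope $C\Lambda\delta_jI(j\ge J)$. Since $\delta_j=o(j^{-\alpha})$, we have $k\sum_{j\ge J}\delta_j^2\to0$ and $k\max_{j\ge J}\delta_j\to0$. Apply Lemma 1(ii) with $v=0$.

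(ii) Put $g_i=g(S_i,T_i)$ and $g_i^\circ=\mathrm E(g_i\mid\mathcal F_{i-J})$. The centred variable $g_0-g_0^\circ$ has envelope $C\Lambda(j+1)^{-\alpha}I(j<J)$. Hence $\langle g-g^\circ\rangle$ has envelope $C\Lambda J^{1-\alpha}L^{-1}I(j<3L)$. Lemma 1(ii) applies with $v=C\Lambda^2B^{\gamma-1}$, and gives

$$\mathcal R(\langle g-g^\circ\rangle>\epsilon)\le-c\,\epsilon^2\Lambda^{-2}B^{1-\gamma}.\tag{20}$$

Take the version of $G$ obtained by integrating out $\varepsilon_0,\ldots,\varepsilon_{-J+1}$. It is $\Lambda$-Lipschitz, and $g_0^\circ=G(R_J)$. For $|z|\le B$ and large $L$, we have $\mathrm EG(z)\le\epsilon+\Lambda\mathrm E|R_J|\le2\epsilon$. Applying (i) on a finite grid in $[-B,B]$ of mesh at most $\epsilon/\Lambda$ gives

$$\mathcal R\Big(\sup_{|z|\le B}G(z)>4\epsilon\Big)=-\infty .$$

Lemma 1(ii) with $v=CB^\gamma$ gives $\mathcal R(|R_J|>B)\le-cB^{2-\gamma}$. Thus $\mathcal R(g_0^\circ>4\epsilon)\le-cB^{2-\gamma}$. Since $\log L=o(k)$, a union bound over the $L$ terms gives the same bound for $\mathcal R(\langle g^\circ\rangle>4\epsilon)$. Combine this with (20). ∎

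**Lemma 4.** *Let $g\in\mathcal M$, and let $\nu$ be a nonzero complex measure whose total variation has an exponential moment. If $g\star\nu$ is constant, then $g$ is a polynomial.*

**Proof.** Write $g(x)=\int e^{\mathrm itx}\hat g(t)\,dt$ in the sense of tempered distributions, and put $\hat\nu(t)=\int e^{\mathrm itx}\nu(dx)$. The product $\hat g\hat\nu$ is supported at the origin. Since $\hat\nu$ is analytic and not identically zero, the support of $\hat g$ is discrete.

Suppose that the support contains some $t_0\ne0$. Choose a Schwartz function $f$ whose transform $\int e^{\mathrm itx}f(x)\,dx$ equals one near $t_0$ and is supported in an interval containing no other point of the support. Then

$$\int g(x+u)f(u)\,du=Q(x)e^{\mathrm it_0x}$$

for a nonzero polynomial $Q$. Apply $\nabla_y^r$ to both sides, with $r$ as in Assumption M and with $y$ such that $e^{\mathrm it_0y}\ne1$. The right-hand side remains a nonzero polynomial times $e^{\mathrm it_0x}$.

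The function $\nabla_y^rg$ is bounded on $[0,\infty)$ and has polynomial growth. So $|\nabla_y^rg(x+u)|\le C(1+|u|)^C$ for $x\ge0$. By dominated convergence, the left-hand side tends to zero as $x\to+\infty$. This is a contradiction. Hence $\hat g$ is supported at the origin, and $g$ is a polynomial. ∎
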